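# Finding the Largest White-Noise Block of a High-Dimensional Matrix-Variate Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many linear combinations of rows and columns must be removed from a stationary matrix-variate time series to leave a white block, meaning a block uncorrelated with a fixed number of lags of the whole series. No factor model is assumed, and the noise may have any covariance. The smallest total $r$ is a noncommutative rank, so it is computable in polynomial time from the population autocovariances. Estimation from $T$ observations behaves differently. Under mixing and moment conditions with known bounds, exhaustive search removes at most $r$ combinations and leaves lagged covariances that decay as $T^{-1/2}$. We give a polynomial-time reweighting procedure that, for every integer $L\ge1$, removes at most $(1+1/L)r$ combinations and attains $T^{-1/(2L)}$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this trade-off is optimal up to a constant in the exponent when $r$ is unrestricted. Already for Gaussian moving averages, the best polynomial-time exponent with $(1+\epsilon)r$ combinations, $0\le\epsilon\le1$, lies between $\epsilon/4$ and $C\epsilon$. For bounded orders, we obtain the root-$T$ rate in polynomial time with no excess. Under additional strength and martingale conditions, the same iteration estimates loading spaces of bounded dimension at the minimax rate.

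**Keywords:** Matrix Time Series, White Noise, Order Determination, Operator Scaling, Statistical–Computational Trade-off

## 1 Introduction

Large panels of time series are usually modelled by first separating a small predictable part from white noise. For vector series this idea goes back to Box and Tiao (1977) and Tiao and Tsay (1989). It was carried to high dimensions by Pan and Yao (2008) and Lam and Yao (2012); see Qiao et al. (2025) for a recent refinement. In the vector case the separation needs no model. The combinations that are uncorrelated with the past form the null space of a single matrix, and an eigen-analysis estimates it.

For a $p_1\times p_2$ series $Y_t$, one wants to keep the matrix structure by transforming rows and columns separately. The literature does so within two kinds of model. The first has a multiplicative common component $L_1F_tR_1'$ (Wang et al., 2019; Han et al., 2024). The second adds row factors and column factors (Yuan et al., 2023; Lam and Cen, 2024; Zhang et al., 2025).

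Gao and Tsay (2023a,b) study the first kind when the white noise is prominent. They choose the order by searching for a large block $B'Y_tQ$ that is white noise. Their candidates for $B$ and $Q$ are the trailing eigenvectors of two matrices built from the autocovariances.

The goal of that search makes sense for every matrix series, but the eigenvectors are appropriate only in special models. In Example 1 below, deleting one row and one column leaves white noise, yet no block formed from trailing eigenvectors is white. This paper treats the search in general:

> Given observations of an arbitrary stationary matrix series, remove as few combinations of rows and columns as possible so that the remaining block is white.

Let $r$ be the smallest possible total. It is the noncommutative rank of a space of autocovariance slices (Fortin and Reutenauer, 2004). From exact rational input it can be computed in polynomial time (Garg et al., 2020), and so can an optimal block (Ivanyos et al., 2018; Hamada and Hirai, 2021; Franks et al., 2023). These results do not provide an estimator, because sample autocovariances typically have full noncommutative rank. The stability theorem of Franks et al. (2023) concerns errors that are exponentially small in the input size.

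Our idea is to damp the dynamically active directions instead of projecting onto them. Rows and columns are reweighted in turn until no direction carries more dependence than the level of sampling error. The reweighted series then carries at most about $r$ units of dependence in total, and a white block can be read from the spectra of the weights.

We obtain three kinds of result. The upper bounds assume mixing and moment conditions with known bounds.

First, for each integer $L\ge1$, a polynomial-time estimator removes at most $(1+1/L)r$ combinations and leaves dependence that decays as $T^{-1/(2L)}$ (Theorem 1). No factor strength, eigenvalue gap or initial estimator is required.

Second, the slower rate cannot be avoided when $r$ is unrestricted, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2). With relative excess $\epsilon\le1$, the best polynomial-time exponent is of order $\epsilon$. With no excess, no polynomial rate is attainable, although exhaustive search attains $T^{-1/2}$. The population problem is thus easy and the data are informative enough, but efficient estimation is impossible. Gaps of this kind are often derived from average-case conjectures (Berthet and Rigollet, 2013). Ours needs only a worst-case assumption, as does the result of Zhang et al. (2014) for sparse regression.

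Third, the obstruction disappears for bounded orders, where we attain the root-$T$ rate with no excess (Theorem 3). If the row factors are sufficiently strong and spread over many columns, and the white block is a martingale difference, we also estimate their loading space at the minimax rate (Theorem 4).

The closest earlier work is Franks et al. (2023). Our iteration is a variant of their substochastic form of Gurvits's (2004) operator scaling. The idea of reading subspaces from the spectra of the weights is taken from that work, and our inequality (A.4) is a noisy version of their (2.7). The factor two at $L=1$ parallels Flanders (1962), and the reduction in Theorem 3 parallels the vertex-cover kernel of Buss and Goldsmith (1993). To our knowledge, the trade-off, its matching lower bound and the statistical theory are new.

Section 2 describes the problem and the estimators, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplement.

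We write $p=p_1+p_2$, $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\Pi_A$ for the orthogonal projector onto a subspace $A$. An *array* $K=(K_j)$ is a finite list of matrices of equal size, and $GKG^*$ denotes the array $(GK_jG^*)$. Its norms are
$$
\|K\|_F^2=\sum_j\|K_j\|_F^2,\qquad \|K\|_{(1)}^2=\Big\|\sum_jK_jK_j'\Big\|_2,\qquad \|K\|_{(2)}^2=\Big\|\sum_jK_j'K_j\Big\|_2 .
$$

## 2 Models and Methodology

### 2.1 Setting

Let $Y_t\in\mathbb R^{p_1\times p_2}$ be stationary with mean zero. Fix a number of lags $k_0$, and let the vector $h_t$ stack the entries of $Y_{t-1},\dots,Y_{t-k_0}$. We observe $Y_{1-k_0},\dots,Y_T$. The population and sample autocovariance arrays are
$$
K_j=E(Y_th_{j,t}),\qquad \widehat K_j=\frac1T\sum_{t=1}^TY_th_{j,t},\qquad 1\le j\le k_0p_1p_2 .
$$

A *pair* $(A,P)$ consists of subspaces $A\subseteq\mathbb R^{p_1}$ and $P\subseteq\mathbb R^{p_2}$. We always write $B=A^\perp$ and $Q=P^\perp$. The *size* of the pair is $\dim A+\dim P$, and its *loss* is
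$$
\ell(A,P)=\|\Pi_BK\Pi_Q\|_F=\big\|\operatorname{Cov}\{\operatorname{vec}(\Pi_BY_t\Pi_Q),h_t\}\big\|_F .
$$
The sample loss $\widehat\ell$ uses $\widehat K$ in place of $K$.

A pair is *white* if its loss is zero. This holds exactly when
$$
Y_t=\Pi_AF_t+G_t\Pi_P+E_t\tag{2.1}
$$
for some processes $F_t,G_t$ and some $E_t$ uncorrelated with $h_t$. For the forward implication, take $E_t=\Pi_BY_t\Pi_Q$. Whiteness here refers to the lags of the whole series, not only to those of the block. The white block in the model of Gao and Tsay (2023a) has this property.

The *order* $r$ is the smallest size of a white pair, so $r\le\min(p_1,p_2)$. The *gap* $g$ is the smallest loss of a pair of size less than $r$, with $g=\infty$ if $r=0$. We call $(r_1,r_2)$ *admissible* if some white pair has $\dim A\le r_1$ and $\dim P\le r_2$.

### 2.2 Estimation

#### 2.2.1 Two-Way Reweighting

For weight matrices $X$ and $Z$, define
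$$
M_1(Z)=\sum_j\widehat K_jZ\widehat K_j',\qquad M_2(X)=\sum_j\widehat K_j'X\widehat K_j .
$$
With identity weights, these are the matrices used by Wang et al. (2019). For $M\succeq0$, let $f_\tau(M)$ have the same eigenvectors as $M$, with each eigenvalue $\mu$ replaced by $\tau/\max(\mu,\tau)$.

Given thresholds $\tau_1,\tau_2>0$, start from $Z_0=I$ and repeat the *sweep*
$$
X_i=f_{\tau_1}\{M_1(Z_{i-1})\},\qquad Z_i=f_{\tau_2}\{M_2(X_i)\}.\tag{2.2}
$$
With $\eta=1/(8p)$, stop as soon as
$$
(1+\eta)^{-1}Z_{i-1}\preceq Z_i\preceq(1+\eta)Z_{i-1},
$$
and put $(X,Z)=(X_i,Z_i)$.

For $0<\theta\le1$, let $U_\theta$ and $V_\theta$ be spanned by the eigenvectors of $X$ and of $Z$, respectively, with eigenvalues less than $\theta$. The spaces $U=U_1$ and $V=V_1$ consist of the damped directions. The estimators below use a threshold $\tau_0$ specified in (3.1).

#### 2.2.2 Selecting a White Block

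Run (2.2) with $\tau_1=\tau_2=\tau_0$. For an integer $L\ge1$, put
$$
\omega=\min\{1,\tau_0/(4\|\widehat K\|_F^2)\},\qquad \theta_l=\omega^{l/L},\quad 0\le l\le L.
$$
Let $(\widehat A_L,\widehat P_L)$ be a pair of smallest size among
$$
(U_{\theta_l},V_{\theta_{L-1-l}}),\qquad l=0,\dots,L-1.\tag{2.3}
$$

#### 2.2.3 Bounded Orders and Loading Spaces

Suppose a bound $1\le\bar r\le\min(p_1,p_2)$ on the row and column orders is given. We then use the unequal thresholds
$$
(\tau_1,\tau_2)=(2\bar r\tau,\tau).\tag{2.4}
$$

*Orders.* Take $\tau=\tau_0$. If $\dim V>4\bar r^2$, accept no order. Otherwise, do the following for each $r_1,r_2\le\bar r$.

1. Form a $T^{-1/2}$-net, in the spectral distance between projectors, of the subspaces of $V$ with dimension at most $r_2$.
2. Pair each member $P$ with the span of the leading $r_1$ eigenvectors of $M_1(I-\Pi_P)$.
3. Keep the pair with the smallest sample loss. Accept $(r_1,r_2)$ if that loss is at most $6\bar r\sqrt{\tau_0}$.

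Rounding the entries of orthonormal bases gives a net with $(2\bar rT)^{O(\bar r^3)}$ members. This number does not depend on $p$.

*Loadings.* Use (2.4) for each $\tau=2^{-i}\tau_0$, $0\le i\le i_0$. Let $\widehat r_1=\dim U$ at $\tau=\tau_0$. Let $\widehat A=U$ at the smallest of these $\tau$ for which $\dim U\le\widehat r_1$ and $\dim V\le4\bar r^2$, and let $\widehat A=\{0\}$ if there is none. Column loadings are estimated in the same way from $Y_t'$.

## 3 Theoretical Properties

The upper bounds in this section hold in finite samples. We begin with a condition of the same type as Assumptions 1 and 2 of Gao and Tsay (2023a).

**Assumption 1.** The process $Y_t$ is strictly stationary with mean zero. For some $\gamma>2$ and $C_0\ge1$, its strong mixing coefficients and entries satisfy
$$
\sum_{k\ge1}\alpha(k)^{1-2/\gamma}\le C_0,\qquad \sum_{i,j}\big(E|y_{ij,t}|^{2\gamma}\big)^{1/\gamma}\le v .
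$$

The number $v$ measures the total variance, and $v\asymp p_1p_2$ when the entries are of order one. Cross-sectional dependence is unrestricted, so the noise covariance may have any number of diverging eigenvalues.

Throughout, $\delta\in(0,1)$ satisfies $\delta T\ge1$, and
$$
\tau_0=\frac{4C_1v^2}{\delta T},\qquad C_1=k_0(2k_0+1+16C_0).\tag{3.1}
$$
We first record what is possible with unlimited computation.

**Proposition 1.** *Suppose Assumption 1 holds. Choose a pair of smallest size subject to $\widehat\ell\le\sqrt{\tau_0}/2$. With probability at least $1-\delta$, its size is at most $r$ and its loss is at most $\sqrt{\tau_0}$. On the same event, its size equals $r$ if $g>\sqrt{\tau_0}$.*

**Theorem 1.** *Suppose Assumption 1 holds. With probability at least $1-\delta$, the iteration of Section 2.2.2 stops within $O(p^3\log 2T)$ sweeps and, for all integers $L\ge1$,*
$$
\dim\widehat A_L+\dim\widehat P_L\le\Big(1+\frac1L\Big)r,\qquad
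\ell(\widehat A_L,\widehat P_L)\le5\sqrt{C_1(r+1)}\;v\,(\delta T)^{-1/(2L)} .
$$

**Remark 1.** (i) The estimator does not use $r$. Relative to $v$, the bound on the loss is free of $p_1$ and $p_2$.

(ii) The choice $L=1$ gives the root-$T$ rate with size at most $2r$. Any $L>r$ gives size at most $r$.

We next show that the trade-off is intrinsic. Take $k_0=1$, and let $\mathcal G$ be the class of Gaussian moving averages
$$
\operatorname{vec}(Y_t)=u_t+\Theta u_{t-1},\qquad u_t\overset{\text{iid}}\sim N(0,I),\qquad\|\Theta\|_2\le1/2 .\tag{3.2}
$$
Here $\operatorname{vec}(K_j)$ is the $j$th column of $\Theta$. Assumption 1 holds with $\gamma=3$, $C_0=1$ and $v=4p_1p_2$.

A *polynomial-time estimator* is a randomized algorithm that reads binary digits of the observations and runs in time polynomial in $p$ and $T$. It reports subspaces through rational bases.

Let $\beta(\epsilon)$ be the supremum of the $\beta\ge0$ with the following property. There are a constant $c$ and a polynomial-time estimator such that, for all $p_1,p_2,T$ and all models in $\mathcal G$,
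$$
\Pr\big\{\dim\widehat A+\dim\widehat P\le(1+\epsilon)r\ \text{ and }\ \ell(\widehat A,\widehat P)\le p^cT^{-\beta}\big\}\ge2/3 .\tag{3.3}
$$

**Theorem 2.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(i) There is an absolute constant $C$ such that*
$$
\epsilon/4\le\beta(\epsilon)\le C\epsilon\qquad\text{for all }0\le\epsilon\le1 .
$$
*In particular $\beta(0)=0$. Moreover, $\beta(1)=1/2$.*

*(ii) Fix any integer $D\ge1$ and let $T=p^D$. No polynomial-time estimator returns $r$ with probability at least $2/3$ for all large $p$ and all models in $\mathcal G$ with $g\ge p^{-2}$.*

**Remark 2.** (i) The hypothesis says that NP-hard problems have no randomized polynomial-time algorithms. It is not needed for $\beta(\epsilon)\ge\epsilon/4$ or for $\beta(1)=1/2$.

(ii) Without the time limit, Proposition 1 gives (3.3) with $\epsilon=0$ and $\beta=1/2$. It also solves the problem in part (ii) with $D=9$.

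(iii) The lower bound allows an arbitrary polynomial factor in the dimension, so only the exponent of $T$ is at stake.

The hard models have growing order. Bounded orders are easier.

**Theorem 3.** *Suppose Assumption 1 holds. With probability at least $1-\delta$, the order procedure of Section 2.2.3 has the following properties.*

*(i) It accepts every admissible $(r_1,r_2)$ with $r_1,r_2\le\bar r$.*

*(ii) For each accepted $(r_1,r_2)$, it returns a pair with dimensions at most $r_1$ and $r_2$ and with loss at most $7\bar r\sqrt{\tau_0}$.*

*(iii) For fixed $\bar r$, it uses polynomially many arithmetic operations and eigendecompositions.*

Consequently, the admissible orders up to $\bar r$ are identified exactly when every inadmissible one has minimal loss above $7\bar r\sqrt{\tau_0}$.

To speak of loadings we need an identification condition. Let $\mathcal F_t$ be generated by $Y_s$, $s\le t$, and let $\|\cdot\|_{[q]}$ be the Schatten $q$-norm.

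**Assumption 2.** There is a white pair $(A,P)$ with $1\le\dim A=r_1\le\bar r$ and $\dim P\le\bar r$ such that:

(i) $\|a'K\Pi_{Q_*}\|_F\ge\kappa>0$ for every unit vector $a\in A$ and every subspace $Q_*\subseteq Q$ with $\dim Q_*\ge\dim Q-4\bar r^2$.

(ii) For some $q\ge2$ and $0<\sigma^2\le v$, the block $N_t=\Pi_BY_t\Pi_Q$ satisfies
$$
E(N_t\mid\mathcal F_{t-1})=0,\qquad (q-1)E(\|N_t\|_{[q]}^2\mid\mathcal F_{t-1})\le\sigma^2 .
$$

Part (i) says that each row factor stays dynamic after a few further column combinations are deleted. It identifies $A$. Indeed, let $(A^\circ,P^\circ)$ be another white pair with $\dim P^\circ\le\bar r$. The spaces $K_j(Q\cap Q^\circ)$ span $A$ and lie in $A^\circ$, so $A\subseteq A^\circ$. The column factors may be much stronger than the row factors, and may be correlated with them.

**Theorem 4.** *(i) Suppose Assumptions 1 and 2 hold, $\kappa\ge5\sqrt{\bar r\tau_0}$, and $2^{i_0}\ge C_1v/\sigma^2$. With probability at least $1-2\delta$, we have $\widehat r_1=r_1$ and*
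$$
\|\Pi_{\widehat A}-\Pi_A\|_2\le6\sqrt{k_0\bar r}\;\frac{\sigma\sqrt v}{\kappa\sqrt{\delta T}} .
$$

*(ii) There is a constant $c>0$, depending only on $(\bar r,k_0,\gamma)$, with the following property. Let $p_1\ge2$, $p_2>4\bar r^2$, $0<\sigma^2\le v$ and $vT^{-1/2}\le\kappa\le cv$. For every estimator $\widetilde A$, some process satisfying Assumptions 1 and 2 has*
$$
\Pr\Big\{\|\Pi_{\widetilde A}-\Pi_A\|_2\ge c\,\frac{\sigma\sqrt v}{\kappa\sqrt T}\Big\}\ge\frac14 .
$$

**Remark 3.** The loading estimator needs no net and no knowledge of $\kappa$ or $r_1$. It needs only a crude lower bound on $\sigma$, to choose $i_0$. Its rate is minimax for bounded $\bar r$ over the class defined by the two assumptions. Faster rates are possible in narrower classes, such as those with independent noise entries.

## 4 Examples

The examples in this section are analytic.

**Example 1.** Let $p_1=p_2=n\ge2$, and let the entries be independent series. Those in the first column, other than $y_{11,t}$, are MA(1) with lag-one autocovariance 1. Those in the first row, other than $y_{11,t}$, are MA(1) with lag-one autocovariance $\rho$, where $0<(n-1)\rho^2<1$. All other entries are white noise. Then $r=2$.

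The population versions of $M_1(I)$ and $M_2(I)$ are
$$
\operatorname{diag}\{(n-1)\rho^2,1,\dots,1\}\quad\text{and}\quad\operatorname{diag}(n-1,\rho^2,\dots,\rho^2).
$$
The dynamic first row is therefore ranked last. After transformation by the ordered eigenvectors, the bottom-right entry has lag-one autocovariance $\rho$. No lower-right block is white, even with infinite data. Theorem 3 with $\bar r=1$ applies directly.

**Example 2.** Consider the model $Y_t=L_1F_tR_1'+E_t$ of Gao and Tsay (2023a), with fixed factor dimensions $(r_1,r_2)$ and $v\asymp p_1p_2$. Let the squared singular values of $L_1$ and $R_1$ be of order $p_1^{1-\delta_1}$ and $p_2^{1-\delta_1}$. Suppose the lag-one autocovariance of $\operatorname{vec}(F_t)$ has singular values bounded away from zero.

The orders $(r_1,0)$ and $(0,r_2)$ are admissible. If $\dim A<r_1$ and $\dim P<r_2$, then $B$ and $Q$ contain unit vectors of the two loading spaces, so the loss is at least of order $(p_1p_2)^{1-\delta_1}$. Hence Theorem 3, with a fixed $\bar r\ge\max(r_1,r_2)$ and $\delta\to0$ slowly, recovers $(r_1,r_2)$ when $(p_1p_2)^{\delta_1}=o(\sqrt T)$. This is the usual condition for eigen-analysis in that model, and it is obtained here by a procedure that does not assume the model.

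## 5 Concluding Remarks

The search for a white block can be carried out for any matrix series satisfying Assumption 1. For bounded orders, the root-$T$ rate is attainable in polynomial time with no excess. For unrestricted orders, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time exponent is of the same order as the relative excess allowed.

We have not determined the constant $C$ in Theorem 2. The threshold (3.1) is conservative, and we have not studied its numerical calibration.

## Supplement

We use the following facts without comment. For each of the three array norms, $\|GKG^*\|\le\|G\|_2\|K\|\|G^*\|_2$. Also $\|K\|_{(i)}\le\|K\|_F$, and
$$
\|\Pi_AK\|_F^2\le\dim A\,\|K\|_{(1)}^2,\qquad \|K\Pi_P\|_F^2\le\dim P\,\|K\|_{(2)}^2 .
$$

### A.1 Properties of the Algorithm

The lemmas in this section are deterministic. For the output $(X,Z)$ of (2.2), put
$$
H=X^{1/2}\widehat KZ^{1/2},\qquad S_1=\sum_jH_jH_j',\qquad S_2=\sum_jH_j'H_j .
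$$

**Lemma 1.** *The iteration stops within*
$$
1+8\eta^{-2}p_1(\tau_1/\tau_2)\{1+\log_+(\|\widehat K\|_F^2/\tau_1)\}
$$
*sweeps. Its output satisfies*
$$
(1+\eta)^{-1}\tau_1\Pi_U\preceq S_1\preceq(1+\eta)\tau_1I,\qquad \tau_2\Pi_V\preceq S_2\preceq\tau_2I .\tag{A.1}
$$

**Proof.** Let $M\succeq0$, $W_*=f_\tau(M)$ and $\Lambda=\tau W_*^{-1}-M$. Then $\Lambda\succeq0$ and $W_*\Lambda=\Lambda$. For $0\prec W\preceq I$, it follows that
$$
\operatorname{tr}\{(W-W_*)\Lambda\}=\operatorname{tr}\{(W-I)\Lambda\}\le0 .
$$
Writing $\lambda_k$ for the eigenvalues of $WW_*^{-1}$, we obtain
$$
\{\operatorname{tr}(WM)-\tau\log\det W\}-\{\operatorname{tr}(W_*M)-\tau\log\det W_*\}\ge\tau\sum_k(\lambda_k-1-\log\lambda_k).\tag{A.2}
$$
Each summand is nonnegative. It is at least $\eta^2/8$ if $\lambda_k\notin[(1+\eta)^{-1},1+\eta]$.

For $0\prec X,Z\preceq I$, define
$$
\Phi(X,Z)=\operatorname{tr}\{XM_1(Z)\}-\tau_1\log\det X-\tau_2\log\det Z\ \ge0 .
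$$
The first term also equals $\operatorname{tr}\{ZM_2(X)\}$. By (A.2), no update increases $\Phi$. In a sweep that does not stop, the update of $Z$ lowers $\Phi$ by at least $\tau_2\eta^2/8$.

If $\mu_k\le\|\widehat K\|_F^2$ are the eigenvalues of $M_1(I)$, then
$$
\Phi(X_1,I)=\sum_k\{\min(\mu_k,\tau_1)+\tau_1\log_+(\mu_k/\tau_1)\}.
$$
This gives the bound on the number of sweeps.

The matrix $W_*^{1/2}MW_*^{1/2}$ has eigenvalues $\min(\mu,\tau)$, which equal $\tau$ wherever $W_*$ has an eigenvalue below one. This proves the statement for $S_2$. It also places $X^{1/2}M_1(Z_{i-1})X^{1/2}$ between $\tau_1\Pi_U$ and $\tau_1I$. The map $M_1$ is linear and order preserving, so the stopping rule gives the statement for $S_1$. ∎

Fix any pair $(A,P)$ with dimensions $(r_1,r_2)$, and put $\Delta=\Pi_B\widehat K\Pi_Q$. The subspaces $\widetilde A=X^{1/2}A$ and $\widetilde P=Z^{1/2}P$ have orthogonal complements $\widetilde B=X^{-1/2}B$ and $\widetilde Q=Z^{-1/2}Q$.

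**Lemma 2.** *In each of the three array norms,*
$$
\|\Pi_{\widetilde B}H\Pi_{\widetilde Q}\|\le\|\Delta\|.\tag{A.3}
$$
*Moreover,*
$$
\|H\|_F^2\le(1+\eta)r_1\tau_1+r_2\tau_2+\|\Delta\|_F^2 .\tag{A.4}
$$

**Proof.** We have $\Pi_{\widetilde B}X^{1/2}\Pi_A=0$ and $\Pi_PZ^{1/2}\Pi_{\widetilde Q}=0$. Hence
$$
\Pi_{\widetilde B}H\Pi_{\widetilde Q}=\Pi_{\widetilde B}X^{1/2}\Delta Z^{1/2}\Pi_{\widetilde Q}.
$$
Since $X,Z\preceq I$, this gives (A.3).

For (A.4), split $H$ into the orthogonal parts $\Pi_{\widetilde A}H$, $\Pi_{\widetilde B}H\Pi_{\widetilde P}$ and $\Pi_{\widetilde B}H\Pi_{\widetilde Q}$. Bound the first two by (A.1) and the third by (A.3). ∎

**Lemma 3.** *Use the thresholds (2.4). Suppose $r_1,r_2\le\bar r$ and $\max_i\|\Delta\|_{(i)}^2\le\tau/4$. Then*
$$
\dim U\le r_1,\qquad\dim V\le4\bar r^2,\qquad\|\Pi_BX^{-1/2}\|_2\le2 .
$$

**Proof.** Note that $\eta\le1/16$. For a unit vector $b\in\widetilde B$, (A.1) and (A.3) give
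$$
\frac{2\bar r\tau}{1+\eta}\|\Pi_Ub\|_2^2\le b'S_1b=\|b'H\Pi_{\widetilde P}\|_F^2+\|b'H\Pi_{\widetilde Q}\|_F^2\le r_2\tau+\frac\tau4\le\frac54\bar r\tau .
$$
Thus $\|\Pi_Ub\|_2^2\le3/4$. In particular $U\cap\widetilde B=\{0\}$, so $\dim U\le r_1$.

Since $X$ is the identity on $U^\perp$, we also have $\|X^{1/2}b\|_2\ge\|\Pi_{U^\perp}b\|_2\ge1/2$. The matrix $X^{1/2}$ maps $\widetilde B$ onto $B$, and the third claim follows.

Let $W=V\cap\widetilde Q$ and $d=\dim W\ge\dim V-r_2$. Then
$$
d\tau\le\|H\Pi_W\|_F^2\le\|\Pi_{\widetilde A}H\|_F^2+\|\Pi_{\widetilde B}H\Pi_W\|_F^2\le2(1+\eta)\bar r^2\tau+d\tau/4 .
$$
So $d\le3\bar r^2$, and $\dim V\le4\bar r^2$. ∎

### A.2 Proofs of the Main Results

**Lemma 4.** *Under Assumption 1, the event $\Omega=\{\|\widehat K-K\|_F^2\le\tau_0/4\}$ has probability at least $1-\delta$. On $\Omega$,*
$$
\|\widehat K\|_F^2\le4C_1v^2=\delta T\tau_0 .
$$

**Proof.** Index the entries of $Y_t$ by $a$, and let $m_a=(E|y_{a,t}|^{2\gamma})^{1/\gamma}$. For $\xi_t=y_{a,t}y_{b,t-k}$ with $1\le k\le k_0$, the Cauchy–Schwarz inequality gives $(E|\xi_t|^\gamma)^{2/\gamma}\le m_am_b$. Thus $|\operatorname{Cov}(\xi_0,\xi_s)|\le m_am_b$ for all $s$.

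For $|s|>k_0$, Davydov's covariance inequality (Hall and Heyde, 1980, Corollary A.2) gives
$$
|\operatorname{Cov}(\xi_0,\xi_s)|\le8\,\alpha(|s|-k_0)^{1-2/\gamma}m_am_b .
$$
Summing over $s,a,b,k$ yields $E\|\widehat K-K\|_F^2\le C_1v^2/T$. Markov's inequality proves the first claim. The second follows from $\|K\|_F^2\le k_0v^2$ and $\delta T\ge1$. ∎

On $\Omega$, every pair satisfies $|\widehat\ell-\ell|\le\sqrt{\tau_0}/2$.

**Proof of Proposition 1.** On $\Omega$, every white pair is feasible, and every feasible pair has loss at most $\sqrt{\tau_0}$. The last claim follows from the definition of $g$. ∎

**Proof of Theorem 1.** Work on $\Omega$. Lemmas 1 and 4 bound the number of sweeps.

Apply (A.4) to a white pair of size $r$. Since $\|\Delta\|_F^2\le\tau_0/4$ and $\eta r\le1/16$,
$$
\|H\|_F^2\le(r+5/16)\tau_0 .\tag{A.5}
$$

Let $a_l=\dim U_{\theta_l}$ and $b_l=\dim V_{\theta_l}$. Fix $0\le l\le L$, and let $\Pi_1$ and $\Pi_2$ project onto $U_{\theta_l}$ and $V_{\theta_{L-l}}$. Both weights are small on these spaces, so
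$$
\|\Pi_1H\Pi_2\|_F^2\le\theta_l\theta_{L-l}\|\widehat K\|_F^2=\omega\|\widehat K\|_F^2\le\tau_0/4 .
$$
By (A.1) and (A.5),
$$
\frac{(a_l+b_{L-l})\tau_0}{1+\eta}\le\|\Pi_1H\|_F^2+\|H\Pi_2\|_F^2\le\|H\|_F^2+\|\Pi_1H\Pi_2\|_F^2\le\Big(r+\frac9{16}\Big)\tau_0 .
$$
Since $(1+\eta)(r+9/16)<r+1$, the integer $a_l+b_{L-l}$ is at most $r$.

Summing over $l$ gives $\sum_{l=0}^L(a_l+b_l)\le(L+1)r$. The sizes of the $L$ pairs in (2.3) add up to $\sum_{l=0}^{L-1}(a_l+b_l)$. The smallest size is therefore at most $(1+1/L)r$.

On the complements of the $l$th pair, $X\succeq\theta_lI$ and $Z\succeq\theta_{L-1-l}I$. Lemma 4 gives $1/\omega\le4\delta T$. Since $\widehat K=X^{-1/2}HZ^{-1/2}$, each pair in (2.3) satisfies
$$
\widehat\ell^{\,2}\le\omega^{-(1-1/L)}\|H\|_F^2\le(4\delta T)^{1-1/L}(r+1)\tau_0\le16C_1(r+1)v^2(\delta T)^{-1/L}.
$$
Finally, $\ell\le\widehat\ell+\sqrt{C_1}\,v(\delta T)^{-1/2}$. ∎

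The proof of Theorem 2 needs two more lemmas.

**Lemma 5.** *For two models in $\mathcal G$ with coefficients $\Theta$ and $\Theta^0$, the total variation distance between the laws of $(Y_0,\dots,Y_T)$ is at most $\sqrt{2T}\,\|\Theta-\Theta^0\|_F$.*

**Proof.** Append $u_{-1}$ to the data. The enlarged vector is $G_\Theta(u_{-1}',\dots,u_T')'$, where $G_\Theta=I+J\otimes\Theta$ and $J$ is the lower shift matrix of size $T+2$.

We have $\det G_\Theta=1$ and $\|G_{\Theta^0}^{-1}\|_2\le2$. The matrix $G_{\Theta^0}^{-1}G_\Theta-I$ is strictly block lower triangular, so its trace is zero. The Kullback–Leibler divergence therefore equals
$$
\tfrac12\big\|G_{\Theta^0}^{-1}\{J\otimes(\Theta-\Theta^0)\}\big\|_F^2\le2(T+1)\|\Theta-\Theta^0\|_F^2 .
$$
Now apply Pinsker's inequality. ∎

We next encode a graph in a moving average. Each edge receives a chain that magnifies a tiny perturbation into a free choice of one of its endpoints.

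Take a graph with $m\ge1$ edges, no isolated vertices, and minimum vertex cover size $k^*$. Fix $L\ge2$ and $0<\zeta\le1/2$. Partition the rows and columns into the following blocks:

- for each edge $e$, row blocks $R_{e,1},\dots,R_{e,L}$ of dimension 2;
- for each edge $e$, a column block $C_{e,0}$ of dimension 1 and column blocks $C_{e,1},\dots,C_{e,L-1}$ of dimension 2;
- for each vertex $i$, a column block $C_i$ of dimension 1.

For each edge $e=\{i,j\}$ with $i<j$, create the slices in the table. Each slice equals $M/4$ in the indicated position and is zero elsewhere.

| Row block | Column block | $M$ |
|---|---|---|
| $R_{e,1}$ | $C_{e,0}$ | $(\zeta,0)'$ |
| $R_{e,l}$, $1\le l<L$ | $C_{e,l}$ | $I_2$ |
| $R_{e,l+1}$, $1\le l<L$ | $C_{e,l}$ | $\operatorname{diag}(\zeta,1)$ |
| $R_{e,L}$ | $C_i$ | $(1,1)'$ |
| $R_{e,L}$ | $C_j$ | $(1,-1)'$ |

There are $m(2L+1)\le p_1p_2$ slices. Use their vectorizations as columns of $\Theta$, and set the other columns to zero. The slices have disjoint supports and norms at most $\sqrt2/4$, so $\|\Theta\|_2\le1/2$. Write $\ell_\Theta$ for the loss in this model, and put $s^*=m(2L-1)+k^*$.

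**Lemma 6.** *(a) Some model $\Theta^0$ in $\mathcal G$ has order at most $s^*$ and satisfies $\|\Theta-\Theta^0\|_F=\sqrt m\,\zeta^L/4$.*

*(b) Every pair with $\ell_\Theta(A,P)<\zeta/(8p)$ has size at least $s^*$.*

**Proof.** (a) Fix a minimum vertex cover. For $e=\{i,j\}$ with $i<j$, put $\chi_e=1$ if $j$ is in the cover and $\chi_e=-1$ otherwise. Let $w_{e,l}=(1,\chi_e\zeta^{L-l})'$, so that
$$
\operatorname{diag}(\zeta,1)\,w_{e,l}=\zeta w_{e,l+1}.
$$
Obtain $\Theta^0$ by replacing $(\zeta,0)'$ with $\zeta w_{e,1}$ in the first slice of each edge. The distance is as stated, and $\|\Theta^0\|_2\le1/2$ as before.

Let $A$ be the sum of the lines spanned by $w_{e,l}$ in $R_{e,l}$, for $1\le l\le L$. Let $Q$ be the sum of the following spaces:

- all blocks $C_{e,0}$;
- the lines spanned by $w_{e,l}$ in $C_{e,l}$, for $1\le l<L$;
- the blocks $C_i$ of the vertices outside the cover.

An edge has at most one endpoint outside the cover, and the matrix $M$ attached to that endpoint is $w_{e,L}$. Hence every slice of $\Theta^0$ maps $Q$ into $A$. The pair $(A,Q^\perp)$ is white and has size $mL+m(L-1)+k^*=s^*$.

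(b) We first pass to subspaces that respect the blocks. Let $G_R$ and $G_C$ be the diagonal blocks of $\Pi_B$ and $\Pi_Q$. Their eigenvalues lie in $[0,1]$. Let $B_R$ and $Q_C$ be spanned by their eigenvectors with eigenvalues at least $1/(2p)$.

The discarded eigenvalues sum to at most $1/2$, so
$$
\sum_R\dim B_R+\sum_C\dim Q_C\ge\dim B+\dim Q-\tfrac12 .
$$
Taking codimensions within blocks and using integrality,
$$
s:=\sum_R\operatorname{codim}B_R+\sum_C\operatorname{codim}Q_C\le\dim A+\dim P .
$$

We have $\Pi_{B_R}\preceq2pG_R$ and $\Pi_{Q_C}\preceq2pG_C$. Each entry $(R,C,M)$ of the table therefore satisfies
$$
\|\Pi_{B_R}M\Pi_{Q_C}\|_F^2\le4p^2\operatorname{tr}(G_RMG_CM')\le64p^2\ell_\Theta(A,P)^2<\zeta^2 .\tag{A.6}
$$
It follows that $\operatorname{codim}B_R\ge\dim Q_C$. Otherwise some unit vector $x\in Q_C$ would have $Mx\in B_R$. Every $M$ in the table has $\|Mx\|_2\ge\zeta$, which contradicts (A.6).

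Fix an edge $e$, and write $a_l=\operatorname{codim}B_{R_{e,l}}$ and $d_l=\dim Q_{C_{e,l}}$. The contribution of its blocks to $s$ is
$$
s_e=(1-d_0)+\sum_{l=1}^La_l+\sum_{l=1}^{L-1}(2-d_l).
$$
The inequalities $a_{l+1}\ge d_l$ for $0\le l<L$ give $s_e\ge2L-1$. The inequalities $a_l\ge d_l$ for $1\le l<L$ give $s_e\ge2L-2+a_L$.

Call a vertex $i$ *removed* if $Q_{C_i}=\{0\}$. Each removed vertex contributes 1 to $s$. Suppose neither endpoint of $e$ is removed. By (A.6), a unit vector $b\in B_{R_{e,L}}$ would satisfy
$$
2=(b_1+b_2)^2+(b_1-b_2)^2<2\zeta^2,
$$
which is impossible. In that case $a_L=2$ and $s_e\ge2L$.

Take the removed vertices together with one endpoint of each edge that they miss. This is a vertex cover of size at most $s-m(2L-1)$. Hence $s\ge s^*$. ∎

**Proof of Theorem 2.**

*Step 1: attainable exponents.* Apply Theorem 1 with $\delta=1/3$ and $L=\lceil1/\epsilon\rceil\le2/\epsilon$. This gives (3.3) with $\beta=1/(2L)\ge\epsilon/4$, and with $\beta=1/2$ when $\epsilon=1$. If $T<3$ or $\epsilon=0$, the zero pair suffices.

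We check that polynomial precision is enough. On $\Omega$, the weights have eigenvalues at least $1/T$. A Lipschitz scalar function is Lipschitz in Frobenius norm on symmetric matrices. So one sweep is Lipschitz in $(\widehat K,Z)$, with a constant polynomial in $p$ and $T$. Polynomially many bits therefore track polynomially many exact sweeps with exponentially small error.

Apply the stopping test to the computed iterates with tolerance $\eta/2$. It succeeds no later than the exact test with tolerance $\eta/4$. When it succeeds, the exact iterates pass the test with tolerance $\eta$.

Replace each $\theta_l$ by a number in $[\theta_l/2,\theta_l]$ whose distance from the spectra of $X$ and $Z$ is at least of order $\theta_l/p$. The spectral subspaces are then well conditioned and have accurate rational bases. This change cannot increase the sizes, and it at most doubles the bound on $\widehat\ell$. A clock stops the computation if it runs too long outside $\Omega$.

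*Step 2: $\beta(\epsilon)\le1/2$.* Take $p_1=p_2=1$, and compare $\Theta=0$ with $\Theta=(32T)^{-1/2}$. In the first model $r=0$, so (3.3) forces the zero pair with probability at least $2/3$. By Lemma 5, the zero pair has probability at least $5/12>1/3$ in the second model, where its loss is $(32T)^{-1/2}$. Hence $(32T)^{-1/2}\le2^cT^{-\beta}$ for all $T$.

*Step 3: the computational bound.* We use the following known fact (Berman and Karpinski, 1999; Alimonti and Kann, 2000). There is an absolute constant $c_0>0$ such that approximating $k^*$ within a factor $1+c_0$ is NP-hard for graphs of maximum degree three. In such graphs $m\le3k^*$.

Let $L\ge2$ and $6L\epsilon\le c_0$. Suppose an estimator satisfies (3.3) with $\beta>1/(2L)$. Given a graph, build $\Theta$ with $\zeta=p^{-D}$, and put $T=\lfloor\zeta^{-2L}/(2m)\rfloor$. Since $2L\beta>1$ and $L\ge2$, a sufficiently large constant integer $D$ gives
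$$
p^cT^{-\beta}+\frac{\sqrt m\,\zeta^L}4\le p^c(4m)^\beta\zeta^{2L\beta}+\frac{\sqrt m\,\zeta^L}4<\frac\zeta{8p}.\tag{A.7}
$$

Both $p$ and $T$ are polynomial in $m$. Simulate data from the known model $\Theta$ and run the estimator. The digits it reads can be simulated in polynomial time with total variation error at most $1/100$.

By Lemmas 5 and 6(a), the law of the data is within $1/4$ of its law under $\Theta^0$. The reduction does not need to know $\Theta^0$. Apply (3.3) to that model and use (A.7). With probability at least $0.4$, the output has size at most $(1+\epsilon)s^*$ and satisfies $\ell_\Theta<\zeta/(8p)$.

The last inequality can be checked in rational arithmetic. By Lemma 6(b), every output that passes the check has size at least $s^*$. Repeat the experiment several times, take the smallest size that passes, and subtract $m(2L-1)$. With probability at least $2/3$, the result $\widehat k$ satisfies
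$$
k^*\le\widehat k\le k^*+\epsilon s^*\le(1+6L\epsilon)k^*\le(1+c_0)k^* .
$$
This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. We conclude that $\beta(\epsilon)\le1/(2L)$.

For $\epsilon=0$, let $L\to\infty$. For $0<\epsilon\le c_0/12$, take $L=\lfloor c_0/(6\epsilon)\rfloor\ge c_0/(12\epsilon)$. For larger $\epsilon$, use Step 2. In every case $\beta(\epsilon)\le6\epsilon/c_0$, which proves (i).

*Step 4: part (ii).* Take $\zeta=1/2$ and $L=m$, so that $p\asymp m^2$. By Lemma 6, for large $m$ every pair of size less than $s^*$ has
$$
\ell_{\Theta^0}\ge\frac1{16p}-\frac{\sqrt m\,2^{-m}}4\ge p^{-2}.
$$
Thus $\Theta^0$ has order exactly $s^*$ and gap at least $p^{-2}$.

With $T=p^D$, the bound in Lemma 5 tends to zero. Run an estimator as in (ii) on data simulated from $\Theta$. For large $m$, it returns $s^*$ with probability at least $0.6$. This determines $k^*$, and so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

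**Proof of Theorem 3.** Work on $\Omega$. Let $(r_1,r_2)$ be admissible, and let $(A,P)$ be a corresponding white pair. Then $\|\Delta\|_F^2\le\tau_0/4$, so Lemma 3 applies and $\dim V\le4\bar r^2$.

By (A.4), $\|H\|_F^2\le4\bar r^2\tau_0$. Since $Z$ is the identity on $V^\perp$,
$$
\|\Pi_B\widehat K\Pi_{V^\perp}\|_F=\|\Pi_BX^{-1/2}H\Pi_{V^\perp}\|_F\le4\bar r\sqrt{\tau_0}.
$$
The subspace $P^*=\Pi_VP$ lies in $V$ and has dimension at most $r_2$. Its orthogonal complement is $V^\perp\oplus(V\cap Q)$. Hence
$$
\widehat\ell(A,P^*)\le4\bar r\sqrt{\tau_0}+\|\Delta\|_F .
$$

Moving $P^*$ to the nearest member of the net adds at most $T^{-1/2}\|\widehat K\|_F\le\sqrt{\tau_0}$. For a fixed column space, the leading eigenvectors minimize the sample loss over row spaces. The retained pair thus has sample loss at most $6\bar r\sqrt{\tau_0}$, which proves (i).

Part (ii) follows from $\ell\le\widehat\ell+\sqrt{\tau_0}/2$. Part (iii) follows from Lemma 1 and the size of the net. ∎

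**Proof of Theorem 4.** (i) Ball et al. (1994) show that, for $q\ge2$,
$$
\tfrac12\big(\|G+W\|_{[q]}^2+\|G-W\|_{[q]}^2\big)\le\|G\|_{[q]}^2+(q-1)\|W\|_{[q]}^2 .
$$
So the function $x\mapsto\|G+xW\|_{[q]}^2-(q-1)x^2\|W\|_{[q]}^2$ is concave. It lies below its tangent at zero, whose slope is linear in $W$. For square-integrable martingale differences $W_t$, induction then gives
$$
E\Big\|\sum_tW_t\Big\|_{[q]}^2\le(q-1)\sum_tE\|W_t\|_{[q]}^2 .
$$

Apply this to $\Delta_j=T^{-1}\sum_tN_th_{j,t}$. By Assumption 2(ii),
$$
E\max_i\|\Delta\|_{(i)}^2\le\sum_jE\|\Delta_j\|_{[q]}^2\le\frac{k_0\sigma^2v}T .
$$
Put $\tau_*=4k_0\sigma^2v/(\delta T)\le\tau_0$. With probability at least $1-2\delta$, both $\Omega$ and $\max_i\|\Delta\|_{(i)}^2\le\tau_*/4$ hold. We work on this event.

Consider any run with $\tau\le\tau_0$ and $\dim V\le4\bar r^2$, and let $Q_*=Q\cap V^\perp$. For a unit vector $x\in U^\perp$,
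$$
x'\Pi_A\widehat K\Pi_{Q_*}=x'H\Pi_{Q_*}-x'\Delta\Pi_{Q_*}.
$$
By Assumption 2(i), the left side has Frobenius norm at least
$$
(\kappa-\sqrt{\tau_0}/2)\|\Pi_Ax\|_2\ge0.9\kappa\|\Pi_Ax\|_2 .
$$
Bounding the right side with (A.1), we obtain
$$
\|\Pi_A\Pi_{U^\perp}\|_2\le\frac{1.5\sqrt{\bar r\tau}+0.5\sqrt{\tau_*}}{0.9\kappa}<1 .\tag{A.8}
$$
In particular, $\dim U\ge r_1$ in every such run.

By Lemma 3, every run with $\tau\ge\tau_*$ has $\dim U\le r_1$ and $\dim V\le4\bar r^2$. Hence $\widehat r_1=r_1$. The grid contains a point of $[\tau_*,2\tau_*]$, so the selected $\tau$ is at most $2\tau_*$. The selected space has dimension exactly $r_1$, and (A.8) gives
$$
\|\Pi_{\widehat A}-\Pi_A\|_2=\|\Pi_A\Pi_{\widehat A^\perp}\|_2\le3\sqrt{\bar r\tau_*}/\kappa .
$$
This is the stated bound.

(ii) Let $n=4\bar r^2+1$ and $\mu=(E|N(0,1)|^{2\gamma})^{1/\gamma}\ge1$. Put
$$
w=\frac v{4n\mu},\qquad s^2=\frac{\sigma^2}{4n\mu},\qquad\rho=\frac\kappa w,\qquad\vartheta_1=\frac{s\sqrt w}{\kappa\sqrt{n(T+k_0)}} .
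$$
If $c\le1/(4n\mu)$, then $\rho\le1$. Since $\kappa\sqrt T\ge w$, we have $\vartheta_1^2w\le s^2$, and hence $\vartheta_1\le1$.

Let $u_{j,t}$ and $z_{j,t}$ be independent standard normal variables. For $\vartheta\in\{0,\vartheta_1\}$ and $j\le n$, set
$$
y_{1j,t}=\sqrt w\,(u_{j,t}+\rho u_{j,t-1}),\qquad y_{2j,t}=sz_{j,t}+\vartheta\sqrt w\,\rho u_{j,t-1}.
$$
All other entries are zero. The process is 1-dependent and $\mu n(2w+2s^2)\le v$, so Assumption 1 holds.

Let $A$ be spanned by $a_\vartheta=(1,\vartheta,0,\dots,0)'$, and let $P=\{0\}$. The nonzero coordinates of the white block are
$$
(sz_{j,t}-\vartheta\sqrt w\,u_{j,t})/\sqrt{1+\vartheta^2},\qquad j\le n .
$$
They are independent of the past, with total variance at most $2ns^2\le\sigma^2$. So Assumption 2(ii) holds with $q=2$.

Let $\iota_j$ be the $j$th coordinate vector of $\mathbb R^{p_2}$. Then $E(Y_ty_{1j,t-1})=\kappa a_\vartheta\iota_j'$. If $Q_*$ has codimension at most $4\bar r^2$, then
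$$
\sum_{j\le n}\|\Pi_{Q_*}\iota_j\|_2^2\ge n-4\bar r^2=1 .
$$
So Assumption 2(i) holds.

Given the $u_{j,t}$, the two models differ by a Gaussian shift. Their Kullback–Leibler divergence is therefore at most
$$
n(T+k_0)\vartheta_1^2w\rho^2/(2s^2)=1/2,
$$
and their total variation distance is at most $1/2$. The two projectors are at distance at least $\vartheta_1/\sqrt2$. Under one of the two models, any estimator thus errs by at least $\vartheta_1/(2\sqrt2)$ with probability at least $1/4$. Substituting the value of $\vartheta_1$ completes the proof. ∎
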